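# Partially Observed Average Cost Control under Stationary Total Variation Ambiguity: Computability at All but Finitely Many Radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimax average cost control of a partially observed Markov control model with finite state, control and observation spaces. The observation channel is known and the initial distribution is unknown. The transition kernel is an unknown, time-invariant element of a total variation ball of radius $R$ about a nominal kernel. No irreducibility, filter stability or identifiability is assumed. For $R=0$, no algorithm approximates the value. We show that, for each nominal model, this obstruction is confined to finitely many radii.

First, we prove that a deterministic minimax strategy exists, together with a least favorable prior carried by models that no experiment can tell apart.

Second, we prove that the value is continuous in $R$ outside a finite set that does not depend on the cost. For rational data, this set consists of algebraic numbers and can be computed. At every other rational radius, a single algorithm computes the value to any accuracy and returns a nearly optimal finite-memory controller. If the costs are observed, the algorithm works at every rational $R>0$.

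Finally, we show that the exceptions are unavoidable. For each fixed rational $R\in(0,1/2]$, no algorithm approximates the value of all models with unobserved costs.

## 1. Introduction

Tzortzis, Charalambous and Charalambous [19] formulated average cost control under ambiguity as a minimax problem. The controller chooses a deterministic strategy, and nature chooses a stationary transition kernel from a total variation ball. Their controller sees the state. Their main concern is that the maximizing kernel loses irreducibility as the radius grows, and they seek a theory that covers every radius.

In this paper we take up that question for a controller that sees only a noisy function of the state. The difficulty is then of a different order. Even with a known kernel, the optimal average cost cannot be approximated by any algorithm [16]. Moreover, a stationary kernel can no longer be replaced by a fresh choice at each stage [5], so stagewise maximization in a dynamic programming equation solves a different problem.

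We show that ambiguity removes the first difficulty in spite of the second. Nature can spend part of its radius on restarting the process, and restarts give the problem a finite effective horizon. They must, however, be inserted without revealing which kernel nature has chosen. We prove that this can be done with vanishing loss at all but finitely many radii. At the remaining radii, secrecy may consume the whole radius, and undecidability can return.

Section 1.1 formulates the problem and compares the results with earlier work. Section 2 contains three lemmas on models. Section 3 proves the minimax theorem and treats observed costs. Section 4 treats general costs and gives the algorithm. Section 5 constructs examples with a jump and with undecidable values.

### 1.1. Discussion on the Main Results

#### 1.1.1. The partially observed control model

A partially observed Markov control model (MCM) consists of the following.

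a) *Spaces.* Finite sets $\mathcal X$, $\mathcal U$ and $\mathcal Y$ of states, controls and observations.

b) *Observation channel.* A known stochastic kernel $O(y|x)$.

c) *One-stage cost.* A function $f:\mathcal X\times\mathcal U\to[0,1]$.

d) *Model.* A pair $\omega=(Q,\mu)$ of a transition kernel $Q(z|x,u)$ and an initial distribution $\mu$. The polytope of all such pairs is $\Omega$.

A strategy $g\in G$ is a sequence of maps $u_t=g_t(y_0,\dots,y_t)$. A randomized strategy is a mixture of these. The process evolves by $x_0\sim\mu$, $y_t\sim O(\cdot|x_t)$ and $x_{t+1}\sim Q(\cdot|x_t,u_t)$. For $0<\lambda<1$, define
$$
J_n(g,\omega)=\sum_{t=0}^{n-1}\mathbb E^g_\omega f(x_t,u_t),\qquad 
W_\lambda(g,\omega)=\sum_{t\ge0}\lambda(1-\lambda)^t\,\mathbb E^g_\omega f(x_t,u_t).
$$
A *prior* is a Borel probability measure $\pi$ on $\Omega$. We write $J_n(g,\pi)$ and $W_\lambda(g,\pi)$ for the integrals of these costs.

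For a known model, the optimal average cost exists [18] and is approached by finite-memory strategies [7], but it cannot be approximated algorithmically [16]. Algorithms are available under a Doeblin condition on the filter [6] and for revealing models [1]. We impose no such condition.

#### 1.1.2. The model with total variation distance ambiguity

Let $\|\alpha-\beta\|_{TV}=\sum_z|\alpha(z)-\beta(z)|$. Given a nominal kernel $Q^o$, put
$$
r(Q)=\max_{x,u}\|Q(\cdot|x,u)-Q^o(\cdot|x,u)\|_{TV},\qquad \Omega_R=\{(Q,\mu)\in\Omega:r(Q)\le R\}.
$$
Since $r\le2$, only $R\in[0,2]$ is of interest. The minimax average cost is
$$
J^*(R)=\inf_{g\in G}\ \limsup_{n\to\infty}\ \frac1n\max_{\omega\in\Omega_R}J_n(g,\omega).\tag{1.1}
$$
The strategies, the ambiguity class and the order of operations follow [19]. The initial state is now hidden, and we take the worst case over it too, as is customary for compound finite-state channels [14].

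**Definition 1.1.** Let $P_\omega(y_0,\dots,y_n|u_0,\dots,u_{n-1})$ be the law of the observations under a fixed control sequence. Two models are *indistinguishable* if these laws agree for all $n$ and all control sequences. A *class* is an equivalence class of this relation. A prior is *unidentifiable* if it is carried by one class.

In the algorithmic statements, $Q^o$, $O$, $f$ and $R$ are rational. We obtain the following results.

**Least favorable prior (Theorem 3.1).** The infimum in (1.1) is attained, and there is an unidentifiable prior $\pi^*$ on $\Omega_R$ such that
$$
J_n(g,\pi^*)\ge nJ^*(R)\qquad\text{for all } g\in G \text{ and all } n.\tag{1.2}
$$

**Computability outside a finite set (Theorems 4.3 and 4.5).** There is a finite set $\mathcal E=\mathcal E(Q^o,O)$, containing $0$, outside which $J^*$ is continuous. This set can be computed. For $R\notin\mathcal E$, Algorithm 4.4 returns $J^*(R)$ within any given $\varepsilon$, together with an $\varepsilon$-optimal periodic strategy. For each nominal model, this covers all sufficiently small positive radii.

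**Observed costs (Theorem 3.3).** If the cost is a function of the observation and the control, then $J^*$ has no jumps. For $R>0$ and $\lambda<R/2$, it lies within $\sqrt{\lambda/R}$ of a worst-case discounted value, whatever the number of states.

**Sharpness (Proposition 5.4 and Theorem 5.5).** Fix a rational $R\in(0,1/2]$. With unobserved costs, $J^*$ can jump at $R$, and no algorithm approximates $J^*(R)$ within $10^{-5}R^2$ for all models.

The closest average cost results concern observed states. Grand-Clément, Petrik and Vieille [12] treat rectangular ambiguity sets. Wang and Si [20] show that, for a stationary adversary and weakly communicating kernels, the robust value is the worst classical optimal gain. Proposition 5.4 shows that this identity fails under partial observation. Worst-case priors for static uncertainty appear in [21]. The point of (1.2) is that one prior serves every horizon and that nothing can be learned about it. Robust partially observed problems with arbitrary uncertainty sets inherit undecidability from the case of a single kernel [15]. That argument does not apply to balls of positive radius.

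Several ideas are borrowed. Unidentifiable priors are analogous to the nonrevealing strategies of Aumann and Maschler [3]. The selection of one initial condition for all horizons is in the spirit of Kohlberg and Neyman [13]. That robustness can restore decidability is a theme in verification [2].

## 2. Perturbation and Restart of a Model

The first lemma is the classical equivalence test for probabilistic automata [17].

**Lemma 2.1.** *Let $\Phi(\omega)\in\mathbb R^d$ list the numbers $P_\omega(y_0,\dots,y_n|u_0,\dots,u_{n-1})$ with $n\le2|\mathcal X|$. Then $\Phi$ is a polynomial map, and its nonempty fibers in $\Omega$ are the classes.*

*Proof.* Let $O_y$ be the diagonal matrix with entries $O(y|x)$, and let $Q_u$ be the transition matrix of control $u$. The listed numbers are $\mu O_{y_0}Q_{u_0}\cdots Q_{u_{n-1}}O_{y_n}\mathbf 1$.

Given two models, form the direct sums of their matrices. Let $L_n\subset\mathbb R^{2|\mathcal X|}$ be spanned by the vectors $O_{y_0}Q_{u_0}\cdots O_{y_k}\mathbf 1$ with $k\le n$. Then $L_{n+1}=L_0+\sum_{y,u}O_yQ_uL_n$. So this increasing sequence is constant from its first repetition, which occurs by $n=2|\mathcal X|$. The models are indistinguishable exactly when $(\mu,-\mu')$ annihilates every $L_n$. ∎

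Let $D$ denote relative entropy. We use its chain rule, the data processing inequality, and the standard bounds (see [9])
$$
\tfrac12\|\alpha-\beta\|_{TV}^2\le D(\alpha\|\beta)\le\sum_{z:\beta(z)>0}\frac{(\alpha(z)-\beta(z))^2}{\beta(z)}\qquad(\alpha\ll\beta).\tag{2.1}
$$

**Lemma 2.2.** *Let $\omega=(Q,\mu)$ and $\omega'=(Q',\mu')$. Put $D_0=D(\mu'\|\mu)$ and $D_1=\max_{x,u}D(Q'(\cdot|x,u)\|Q(\cdot|x,u))$. For every $g$,*
$$
|W_\lambda(g,\omega')-W_\lambda(g,\omega)|\le\sqrt{\frac{D_0}2+\frac{(1-\lambda)D_1}{2\lambda}}.\tag{2.2}
$$

*Proof.* The two laws of the trajectory up to time $t$ have relative entropy at most $D_0+tD_1$. By (2.1), the expected costs at time $t$ differ by at most $\sqrt{(D_0+tD_1)/2}$. Average with the weights $\lambda(1-\lambda)^t$, under which $t$ has mean $(1-\lambda)/\lambda$, and apply Jensen's inequality. ∎

For $\omega=(Q,\mu)$, define the *restarted model* $\omega^\lambda=(Q^\lambda_\omega,\mu)$ by
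$$
Q_\omega^\lambda(\cdot|x,u)=(1-\lambda)Q(\cdot|x,u)+\lambda\mu .
$$
Convexity of $r$ gives
$$
r(Q_\omega^\lambda)\le r(Q)+2\lambda.\tag{2.3}
$$

**Lemma 2.3.** *Let $\pi$ be unidentifiable and let $w=\inf_gW_\lambda(g,\pi)$. Then, for all $g$ and $n$,*
$$
\int J_n(g,\omega^\lambda)\,\pi(d\omega)\ge nw-\frac1\lambda.\tag{2.4}
$$
*In particular, $J^*(R+2\lambda)\ge w$ if $\pi$ is carried by $\Omega_R$. If $\pi$ is a point mass, (2.4) also holds when the kernel $Q_\omega^\lambda$ is started from any other initial distribution.*

*Proof.* Realize $\omega^\lambda$ with independent Bernoulli($\lambda$) variables $\xi_1,\xi_2,\dots$. The state $x_s$ is drawn from $\mu$ if $\xi_s=1$, and from $Q(\cdot|x_{s-1},u_{s-1})$ otherwise.

Fix $g$. Given these variables, the probability of an observation string $h=(y_0,\dots,y_{s-1})$ is a product of values of $P_\omega$, one for each segment between restarts. Hence the probability $P(h)$ of $h$ is the same for all models in the class.

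For $1\le s\le t$, consider the event $\{\xi_s=1,\ \xi_{s+1}=\dots=\xi_t=0\}$. It has probability $\lambda(1-\lambda)^{t-s}$ and is independent of $h$. For fixed $t$, these events are disjoint. Given the event and $h$, the process from time $s$ to time $t$ is a run of $\omega$ under the continuation $g^h$ of $g$. Since $0\le f\le1$, the left side of (2.4) is at least
$$
\sum_{s=1}^{n-1}\sum_hP(h)\sum_{k=0}^{n-1-s}\lambda(1-\lambda)^k\int\mathbb E_\omega^{g^h}f(x_k,u_k)\,\pi(d\omega)
\ \ge\ \sum_{s=1}^{n-1}\big(w-(1-\lambda)^{n-s}\big)\ \ge\ nw-\frac1\lambda .
$$
The second assertion follows from (2.3). The initial distribution was used only to make $P(h)$ common to the class, which is automatic for a point mass. ∎

## 3. Minimax Stochastic Control with a Stationary Kernel

We now state the first main theorem. Put
$$
a_n(R)=\min_{g\in G}\max_{\omega\in\Omega_R}J_n(g,\omega).
$$
The minimum is over finitely many $n$-stage strategies.

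**Theorem 3.1.** *For every $R\ge0$, the following hold.*

(a) *$J^*(R)=\lim_na_n(R)/n=\inf_na_n(R)/n$, and some $g^*\in G$ attains the infimum in (1.1).*

(b) *There is an unidentifiable prior $\pi^*$ on $\Omega_R$ that satisfies (1.2). Consequently,*
$$
W_\lambda(g,\pi^*)\ge J^*(R)\qquad\text{for all } g \text{ and } \lambda.\tag{3.1}
$$

(c) *$J^*$ is nondecreasing and right-continuous.*

*Proof.* (a) Play an optimal $n$-stage strategy, forget the observations, and play an optimal $k$-stage strategy. Since $\Omega_R$ allows every initial distribution, $a_{n+k}\le a_n+a_k$. Hence $a_n/n$ converges to $\rho=\inf_na_n/n$. Clearly $J^*(R)\ge\rho$. Concatenating optimal strategies of lengths $1,2,3,\dots$ attains $\rho$.

(b) For each $n\ge2$, choose a finite set $\Theta_n$ of kernels in the ball such that $\log|\Theta_n|=O(\log n)$ and every kernel in the ball is within $n^{-2}$ of one member in every row. By stepwise coupling, replacing a kernel by that member changes $J_n$ by at most $1$.

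*Step 1: Bayes costs.* Let $b_k$ be the supremum of $\min_gJ_k(g,\pi)$ over finitely supported priors on $\Omega_R$. We show that
$$
b_k\ge k\rho,\tag{3.2}
$$
using exponential weights [11].

Let $i$ range over the $M$ pairs of a kernel in $\Theta_{k\ell}$ and an initial state. We build a strategy from $\ell$ blocks of length $k$, each of which uses only its own observations. Write $kq_{ij}$ for the expected cost of block $j$ under pair $i$, so that $q_{ij}\in[0,1]$. Put $\tau=\ell^{-1/2}$.

Once the first $j-1$ blocks are fixed, each $i$ determines a model in $\Omega_R$, consisting of its kernel and the law of the state at the start of block $j$. Give this model a probability $w_i$ proportional to $\exp(\tau\sum_{j'<j}q_{ij'})$. Choose block $j$ so that $\sum_iw_iq_{ij}\le b_k/k$. Hoeffding's lemma gives
$$
\sum_iw_ie^{\tau q_{ij}}\le\exp(\tau b_k/k+\tau^2/8).
$$
Multiplying over the blocks, we obtain
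$$
\sum_i\exp\Big(\tau\sum_{j\le\ell} q_{ij}\Big)\le M\exp\big(\ell\tau b_k/k+\ell\tau^2/8\big).
$$
Hence $a_{k\ell}\le\ell b_k+k\sqrt\ell\,(\log M+1)+1$. Divide by $\ell$ and let $\ell\to\infty$ to get (3.2).

*Step 2: an entropy penalty.* Fix $N$ and put $K=N^{1/3}$. For a distribution $\nu$ of the pair $(Q,x_0)$ on $\Theta_N\times\mathcal X$, let $V_n(\nu)$ be the least expected $n$-stage cost. Let $H(\nu)$ be the entropy of the marginal on $\Theta_N$. Define
$$
c_n=\max_\nu\{V_n(\nu)-KH(\nu)\},\qquad0\le n\le N.
$$
Then $c_n\le n$, and (3.2) gives $c_N\ge N\rho-1-K\log|\Theta_N|$.

Let $m$ maximize $c_n-n(\rho-1/K)$ over $0\le n\le N$. Comparison with $n=N$ yields
$$
2m\ge N/K-1-K\log|\Theta_N|,
$$
so $m\to\infty$ as $N\to\infty$. Comparison with $n=m-k$ yields
$$
c_m-c_{m-k}\ge k(\rho-1/K),\qquad k\le m.
$$

Let $\nu$ attain $c_m$. Follow any strategy $g$ for $k\le m$ stages, and let $\nu_k$ be the conditional law of $(Q,x_k)$ given $y_0,\dots,y_{k-1}$. Then
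$$
c_m+KH(\nu)=V_m(\nu)\le J_k(g,\nu)+\mathbb EV_{m-k}(\nu_k)\le J_k(g,\nu)+c_{m-k}+K\,\mathbb EH(\nu_k).
$$
The difference $I_k(g)=H(\nu)-\mathbb EH(\nu_k)\ge0$ is the mutual information between $Q$ and $(y_0,\dots,y_{k-1})$. We have shown that
$$
J_k(g,\nu)\ge k(\rho-1/K)+KI_k(g)\qquad\text{for all } g \text{ and all } k\le m.\tag{3.3}
$$
In particular, $I_k(g)\le2k/K$.

*Step 3: the limit.* Let $\pi_N$ give mass $\nu(Q)$ to the model $(Q,\nu(\cdot|Q))$. Apply the last bound to fixed control sequences. By (2.1), the variance under $\pi_N$ of any probability $P_\omega(y_0,\dots,y_{k-1}|u_0,\dots,u_{k-2})$ is at most $4k/K$, provided $k\le m$.

Since $\Omega_R$ is compact, a subsequence of $(\pi_N)$ converges weakly to a prior $\pi^*$. Every coordinate of $\Phi$ has variance zero under $\pi^*$, so $\pi^*$ is unidentifiable. Passing to the limit in (3.3) gives (1.2). Inequality (3.1) follows from the identity $W_\lambda=\lambda^2\sum_{n\ge1}(1-\lambda)^{n-1}J_n$.

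(c) The compact sets $\Omega_{R'}$ decrease to $\Omega_R$ as $R'\downarrow R$. Hence each $a_n$ is nondecreasing and right-continuous. Both properties pass to the infimum in (a). ∎

**Remark 3.2.** Inequality (1.2) extends to randomized strategies by averaging. Suppose that a randomized strategy satisfies $\limsup_nJ_n(g,\omega)/n\le\gamma$ for every $\omega\in\Omega_R$ in the class carrying $\pi^*$. Then Fatou's lemma gives $J^*(R)\le\gamma$. In particular, the value (1.1) is unchanged if randomization is allowed, or if the maximum is moved outside the limit.

### 3.1. Observed Costs

We say that the *costs are observed* if there is a function $\tilde f$ such that $f(x,u)=\tilde f(y,u)$ whenever $O(y|x)>0$. This includes complete state observation. Put
$$
v_\lambda(R)=\sup_{\omega\in\Omega_R}\inf_{g\in G}W_\lambda(g,\omega).
$$

**Theorem 3.3.** *Suppose that the costs are observed and $0<R\le2$.*

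(a) *The prior $\pi^*$ may be taken to be a single model.*

(b) *For $0<\lambda<R/2$, we have $J^*(R)\le v_\lambda(R)\le J^*(R)+\sqrt{\lambda/R}$.*

(c) *The value is unchanged if the initial distribution is fixed and known.*

(d) *$J^*$ is continuous on $[0,2]$.*

*Proof.* The cost $J_n(g,\cdot)$ is constant on each class. This proves (a) and, by (3.1), the first inequality in (b).

Put $\delta=R/2$ and let $\omega=(Q,\mu)\in\Omega_R$. Each row of $\min(Q,Q^o)$ has mass at least $1-\delta$. Hence $Q=(1-\delta)A+\delta B$ for stochastic kernels $A$ and $B$ with $(1-\delta)A\le Q^o$. Define
$$
\hat Q=\frac{(1-\delta)A+(\delta-\lambda)B}{1-\lambda},\qquad\hat\omega=(\hat Q,\mu).
$$
The restarted kernel of $\hat\omega$ is $(1-\delta)A+(\delta-\lambda)B+\lambda\mu$. It shares the part $(1-\delta)A$ with $Q^o$, so it lies in the *same* ball of radius $R$.

Apply the data processing inequality and (2.1) to the two mixing weights. In every row,
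$$
D(\hat Q\|Q)\le\frac{\lambda^2(1-\delta)}{\delta(1-\lambda)^2}\le\frac{\lambda^2}{\delta(1-\lambda)}.
$$
Lemma 2.2 then gives $W_\lambda(g,\hat\omega)\ge W_\lambda(g,\omega)-\sqrt{\lambda/R}$. By Lemma 2.3, the restarted kernel forces an average cost of at least $\inf_gW_\lambda(g,\omega)-\sqrt{\lambda/R}$ from every initial distribution. Taking the supremum over $\omega$ proves (b). Letting $\lambda\downarrow0$ proves (c).

For $0<R'<R$, every kernel in the larger ball is within $R-R'$, in every row, of a kernel in the smaller ball. Coupling gives $v_\lambda(R)\le v_\lambda(R')+(R-R')/(2\lambda)$. Therefore, for $\lambda<R'/2$,
$$
J^*(R)-J^*(R')\le\frac{R-R'}{2\lambda}+\sqrt{\lambda/R'}.
$$
Let $R'\uparrow R$ and then $\lambda\downarrow0$. Together with Theorem 3.1(c), this proves (d). ∎

### 3.2. Limitations

For unobserved costs, $\pi^*$ need not be a point mass. The substitution $Q\mapsto\hat Q$ may then separate models that were indistinguishable. Over an infinite horizon, the controller can exploit an arbitrarily small separation. We therefore need a perturbation that keeps a whole class exactly indistinguishable.

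## 4. Minimax Stochastic Control with General Costs

We move all members of a class into a ball of radius $R-t$, keeping them in one class and preserving their zero entries. This costs $O(t^2)$ in relative entropy per step and makes room for restarts at a rate of order $t$. The relative entropy accumulated between two restarts is then $O(t)$.

### 4.1. The Exceptional Radii

We use the $C^1$ cell decomposition theorem [10, Chapter 7, §3] in the following form.

**Proposition 4.1.** *Given finitely many semialgebraic subsets of $\mathbb R^q$, there are finite partitions $\mathcal C_i$ of $\mathbb R^i$, $1\le i\le q$, into semialgebraic cells with these properties.*

1. *$\mathcal C_1$ consists of points and open intervals.*
2. *For $i<q$ and $C\in\mathcal C_i$, there are semialgebraic functions $\psi_1<\dots<\psi_l$ on $C$, with $l\ge0$, each the restriction of a semialgebraic $C^1$ function on an open neighborhood of $C$. The cells of $\mathcal C_{i+1}$ over $C$ are their graphs and the bands into which these graphs cut $C\times\mathbb R$.*
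3. *Each given set is a union of cells of $\mathcal C_q$.*

If the sets are defined with rational coefficients, such a decomposition can be computed. Indeed, the theorem holds over the field of real algebraic numbers, and properties 1–3 are first-order statements, so they transfer to $\mathbb R$. One can enumerate candidates and test each by Tarski's decision procedure [4].

**Lemma 4.2.** *Let $R$ lie in an open interval of $\mathcal C_1$. There is $t_0>0$ such that every $p\in\mathbb R^q$ with first coordinate $R$ is the initial point of a $C^1$ curve $p(t)$, $0\le t<t_0$, with these properties.*

(i) *The curve stays in the cell of $p$ and has first coordinate $R-t$.*

(ii) *For each $i$, its first $i$ coordinates depend only on $t$ and the first $i$ coordinates of $p$.*

(iii) *The map $p\mapsto p(t)$ is Borel.*

*Proof.* Choose $t_0$ so that $R-t$ stays in the interval. Suppose that the first $i$ coordinates $\chi(t)$ have been constructed. Define the next coordinate according to the cell that contains $(p_1,\dots,p_{i+1})$:

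- on the graph of $\psi_j$, take $\psi_j(\chi(t))$;
- in the band between $\psi_j$ and $\psi_{j+1}$, take $(1-\alpha)\psi_j(\chi(t))+\alpha\psi_{j+1}(\chi(t))$;
- in a band with a single boundary $\psi_j$, take $\psi_j(\chi(t))+\alpha$;
- if $l=0$, take the constant $p_{i+1}$.

In each case, $\alpha$ is the constant that gives the value $p_{i+1}$ at $t=0$. Properties (i)–(iii) follow by induction. ∎

We can now prove the second main theorem.

**Theorem 4.3.** *For every $(Q^o,O)$ there is a finite set $\mathcal E\subset[0,2]$, containing $0$, such that for every cost $f$ the function $J^*$ is continuous at every $R\in[0,2]\setminus\mathcal E$. If $Q^o$ and $O$ are rational, then $\mathcal E$ consists of algebraic numbers and can be computed from them.*

*Proof.* Consider the semialgebraic set
$$
\Gamma=\{(s,w,\omega)\in\mathbb R\times\mathbb R^d\times\Omega:\ r(Q)\le s,\ \Phi(\omega)=w\},
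$$
with the coordinates in the order shown. Apply Proposition 4.1 to $\Gamma$ and to the hyperplanes on which an entry of $Q$ or $\mu$ vanishes. Let $\mathcal E$ consist of $0$ and the point cells of $\mathcal C_1$ in $[0,2]$. This set does not involve $f$, and it is computable for rational data.

Fix $R\notin\mathcal E$. By Theorem 3.1(c), it suffices to prove left-continuity. Let $\pi^*$ be the prior of Theorem 3.1, carried by the fiber $\Phi=w$. For each $\omega\in\Omega_R$ in this fiber, Lemma 4.2 gives a curve
$$
(R-t,\ w(t),\ \omega(t))\in\Gamma,\qquad0\le t<t_0.
$$
By (ii), $w(t)$ does not depend on $\omega$. Therefore the image $\pi_t$ of $\pi^*$ under $\omega\mapsto\omega(t)$ is an unidentifiable prior on $\Omega_{R-t}$.

The curve stays in one cell, so $\omega(t)$ has the same zero entries as $\omega$. It is $C^1$, so $\omega(t)-\omega=O(t)$. By (2.1), the quantities $D_0$ and $D_1$ for $\omega'=\omega(t)$ are $O(t^2)$, with constants that may depend on $\omega$.

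Take $\lambda=t/4$, and let $e_t(\omega)$ be the minimum of $1$ and the right side of (2.2). Then $e_t(\omega)\to0$ for each $\omega$ as $t\downarrow0$. Lemma 2.3, Lemma 2.2 and (3.1) give
$$
J^*(R-t/2)\ \ge\ \inf_gW_\lambda(g,\pi_t)\ \ge\ \inf_gW_\lambda(g,\pi^*)-\int e_t\,d\pi^*\ \ge\ J^*(R)-\int e_t\,d\pi^*.
$$
The integral tends to zero by bounded convergence. Since $J^*$ is nondecreasing, it is left-continuous at $R$. ∎

### 4.2. An Approximation Algorithm

The algorithm does not need to know $\mathcal E$. Its input consists of rational $Q^o$, $O$, $f$, $R\in(0,2]$ and $\varepsilon>0$.

**Algorithm 4.4.**

1. Let $k=2$.
2. (Upper bound.) Compute $\overline J_k=a_k(R)/k$ and a $k$-stage strategy that attains $a_k(R)$.
3. (Lower bound.) Let $\lambda=R/(2k)$ and compute
$$
\underline J_k=\max_\pi\ \min_g\ \sum_{t=0}^{k^2-1}\lambda(1-\lambda)^t\int\mathbb E^g_\omega f(x_t,u_t)\,\pi(d\omega),
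$$
where $\pi$ ranges over the unidentifiable priors on $\Omega_{R-2\lambda}$.
4. If $\overline J_k-\underline J_k\le\varepsilon$, return both bounds and the periodic repetition of the strategy from step 2. Otherwise, increase $k$ by one and go to step 2.

**Theorem 4.5.** *Every step of Algorithm 4.4 is effective. If the algorithm stops, then $\underline J_k\le J^*(R)\le\overline J_k$, and the returned strategy has worst-case average cost at most $J^*(R)+\varepsilon$. It stops whenever $J^*$ is left-continuous at $R$. In particular, it stops if $R\notin\mathcal E$, and it stops for every $R>0$ if the costs are observed.*

*Proof.* The number $a_k(R)$ is a minimum of finitely many maxima of polynomials over a polytope.

In step 3, let $T$ be the number of $k^2$-stage strategies. The objective depends on $\pi$ through the integrals of $T$ polynomials, and each class meets $\Omega_{R-2\lambda}$ in a compact set. By Carathéodory's theorem, priors with at most $T+1$ atoms suffice. By Lemma 2.1, unidentifiability is a finite system of polynomial equations in these atoms. So the maximum is attained. Both bounds are first-order definable, and Tarski's procedure computes them as algebraic numbers.

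Repeating the strategy of step 2 costs at most $a_k(R)$ per block under every model. Its worst-case average cost therefore lies between $J^*(R)$ and $\overline J_k$. Lemma 2.3 and $f\ge0$ give $\underline J_k\le J^*(R)$. This proves correctness.

By Theorem 3.1(a), $\overline J_k\to J^*(R)$. By (3.1) at radius $R-2\lambda$,
$$
\underline J_k\ge J^*(R-R/k)-(1-\lambda)^{k^2}\ge J^*(R-R/k)-e^{-Rk/2}.
$$
So the difference of the bounds tends to zero if $J^*$ is left-continuous at $R$. The last assertions follow from Theorems 4.3 and 3.3(d). ∎

**Remark 4.6.** The proofs of Theorems 3.1 and 4.3, and of Theorem 4.5 apart from its clause on observed costs, use little about $r$. They need only that it is continuous, nonnegative and semialgebraic, vanishes at $Q^o$, and satisfies (2.3). They therefore apply to every continuous convex semialgebraic $r$ with values in $[0,2]$ and $r(Q^o)=0$. The effective statements require a definition of $r$ with rational coefficients. After scaling, this includes $\ell_p$ distances with rational $p\ge1$, the Wasserstein-1 distance and the squared Hellinger distance. It also includes sums of these over $(x,u)$, which give nonrectangular ambiguity sets.

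## 5. Examples

This section shows that $\mathcal E$ cannot be replaced by $\{0\}$. Fix a rational $R\in(0,1/2]$ and put
$$
\delta=R/2\le\tfrac14,\qquad\eta=\delta^2/2304,\qquad\varphi=(1-\delta)(1-2\delta)-\delta^2\in[\delta,1].
$$
In the model below, nature gains by storing a sign in two hidden states $z_{\pm1}$ under a secret convention. To keep the convention secret, it must spend its whole radius on making these states look alike. This forces it to run a given automaton without restarts.

### 5.1. The Control Model

A probabilistic automaton has a finite state set, a rational stochastic matrix $M_a$ for each letter $a$ of a finite alphabet, an initial state $s_0$ and an accepting set $F$. Call it *good* if it accepts some word with probability at least $3/4$. Call it *bad* if it accepts every word with probability at most $1/4$. No algorithm distinguishes good automata from bad ones [8, 16].

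Add two states $\top$ and $\bot$, which every old letter sends to $\bot$. Add three letters:

- $\mathsf{stop}$ sends $F$ to $\top$ and every other state to $\bot$;
- $\mathsf{wait}$ fixes every state;
- $\mathsf{start}$ sends every state to $s_0$.

Let $S$ and $\mathcal A$ be the enlarged state set and alphabet, and write $\langle x\rangle$ for the unit mass at $x$. A bad automaton has the following property.

(P) Starting from $\frac14\langle\sigma\rangle+\frac34\langle\bot\rangle$, with any $\sigma\in S$, every word over $\mathcal A$ leads to $\top$ with probability at most $1/4$.

Indeed, $\bot$ keeps mass at least $3/4$ until the first $\mathsf{start}$. After a $\mathsf{start}$, the state $\top$ can be reached only by acceptance.

**States and observations.** The states are $o$, $p$, $v_b$, $z_b$, and the *inner* states $(b,s,i)$, where $b=\pm1$, $s\in S$ and $i\in\{-1,0,1\}$. Put $Z=\{z_1,z_{-1}\}$. The states $o$ and $p$ show their own names, and $(b,s,i)$ shows $i$. The state $v_b$ shows the symbol $*$. The state $z_b$ shows $\sharp$ with probability $\eta$, and $*$ otherwise.

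**Controls.** These are $\mathsf{set}_c$ and $\mathsf{bet}_c$ for $c=\pm1$, $\mathsf{go}$, $\mathsf{home}$, the letters of $\mathcal A$, and $\mathsf{read}_\sigma$ and $\mathsf{load}_{\sigma,i}$ for $\sigma\in S$ and $i\in\{-1,0,1\}$.

**Rows of type I.** These come in pairs indexed by $b=\pm1$ and have the form
$$
Q^o(\cdot|x,u)=(1-2\delta)N_b+2\delta\langle d_b\rangle,
$$
with the following data.

| $x$ | $u$ | $N_b$ | $d_1,\ d_{-1}$ |
|---|---|---|---|
| $z_b$ | $\mathsf{load}_{\sigma,i}$ | $\frac14\langle b,\sigma,i\rangle+\frac34\langle b,\bot,i\rangle$ | $o,\ p$ |
| $(b,s,i)$ | $a\in\mathcal A$ | $\sum_{s'}M_a(s,s')\langle b,s',0\rangle$ | $(1,s,1),\ (-1,s,-1)$ |
| $(b,s,i)$ | $\mathsf{read}_\sigma$ | $\langle o\rangle$ if $s=\sigma$, otherwise $\langle p\rangle$ | $(1,s,1),\ (-1,s,-1)$ |

The *balanced* version of such a row is $(1-2\delta)N_b+\delta\langle d_1\rangle+\delta\langle d_{-1}\rangle$.

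**Rows of type II.** All other rows are
$$
Q^o(\cdot|x,u)=(1-\delta)\langle m(x,u)\rangle+\delta\langle p\rangle.
$$
Here $m(x,\mathsf{set}_c)=v_c$ and $m(v_c,\mathsf{go})=z_c$, and $m(x,u)=o$ in all other cases. A *regular* version of such a row is $(1-\delta)\langle m(x,u)\rangle+\delta\nu$, where $\nu$ is a distribution on $Z$. Balanced and regular rows lie in the ball of radius $R$.

**Cost.** On inner states, put $\ell(b,s,i)=-1$ if $s=\top$ and $\ell(b,s,i)=1$ otherwise. Put $\ell=0$ on all other states. Let $\operatorname{sg}(z_b)=b$ and $\operatorname{sg}(\mathsf{bet}_c)=c$, and let $\operatorname{sg}=0$ on all other states and controls. Define
$$
f_0(x,u)=\ell(x)+\varphi\,\mathbf 1\{u=\mathsf{go}\}-\operatorname{sg}(x)\operatorname{sg}(u).
$$
Let $\Psi=3$ on $Z$, $\Psi(p)=-3$, and $\Psi=0$ elsewhere. Let $\bar\Psi(x,u)$ be the mean of $\Psi$ under the balanced or regular version of the row; it does not depend on $\nu$. The cost is
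$$
f(x,u)=f_0(x,u)+\Psi(x)-\bar\Psi(x,u).
$$
It takes values in $[-8,8]$, and we rescale it only in Theorem 5.5. Write $Q\Psi(x,u)$ for the mean of $\Psi$ under $Q(\cdot|x,u)$. For every integrable stopping time $T$, telescoping gives
$$
\mathbb E\sum_{t<T}f=\mathbb E\sum_{t<T}\big(f_0+Q\Psi-\bar\Psi\big)+\mathbb E\big[\Psi(x_0)-\Psi(x_T)\big],\tag{5.1}
$$
where the summands are evaluated at $(x_t,u_t)$.

**Lemma 5.1.** *If the automaton is bad, then $J^*(R)\ge-\delta^2/384$.*

*Proof.* For $\theta=\pm1$, let $Q^\theta$ have balanced rows of type I and regular rows of type II, with
$$
\nu=\langle z_{\theta c}\rangle\ \text{ at }(x,\mathsf{set}_c),\qquad
\nu=\langle z_{-c}\rangle\ \text{ at }(v_c,\mathsf{go}),\qquad
\nu=\langle z_{-\theta b}\rangle\ \text{ at }(z_b,\mathsf{go}),
$$
and $\nu$ uniform in all other rows. Draw $\theta$ uniformly, start at $o$, and fix a strategy. Here $Q^\theta\Psi=\bar\Psi$, so by (5.1) it suffices to bound the cost $f_0$.

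Merge $z_1$ with $z_{-1}$, and $(1,s,i)$ with $(-1,s,i)$. The merged process is a controlled Markov chain whose transitions and observations do not depend on $\theta$. Hence $\theta$ is independent of the observations.

The inner states are entered only through a $\mathsf{load}$. While the process remains in them, the observation $0$ means that the chosen letter was applied to $s$, and the observations $\pm1$ mean that $s$ is unchanged. The probabilities of these observations do not depend on $s$. Property (P) therefore gives $\mathbb E\,\ell(x_t)\ge0$.

We claim that, for $t\ge1$,
$$
\mathbb E\big[\varphi\,\mathbf 1\{u_{t-1}=\mathsf{go}\}-\operatorname{sg}(x_t)\operatorname{sg}(u_t)\big]\ge-6\eta.\tag{5.2}
$$
Modify the strategy so that it reads $\sharp$ as $*$ at times $t-1$ and $t$. This changes the play up to time $t$ with probability at most $2\eta$. The bracket lies in $[-1,2]$, so it suffices to show that its mean is nonnegative under the modified strategy.

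Let $\mathcal F$ be generated by $y_0,\dots,y_{t-2}$ and the modified $y_{t-1}$. On the event $\{x_t\in Z\}$, the modified $y_t$ is $*$, so $u_t$ agrees there with an $\mathcal F$-measurable control. It is therefore enough to prove that
$$
\big|\mathbb E[\operatorname{sg}(x_t)\mid\mathcal F]\big|\le\varphi\,\mathbf 1\{u_{t-1}=\mathsf{go}\}.
$$
If $u_{t-1}=\mathsf{set}_c$, the conditional mean is $\delta c\,\mathbb E[\theta|\mathcal F]=0$. For every other control except $\mathsf{go}$, the mean is zero in each row.

Under $\mathsf{go}$, the mean of $\operatorname{sg}(x_t)$ is $(1-2\delta)c$ from $v_c$, is $-\delta\theta b$ from $z_b$, and is zero from all other states. Suppose that $u_{t-2}=\mathsf{set}_c$. Given $\mathcal F$ and $\theta$, the state $x_{t-1}$ is then $v_c$ with probability $1-\delta$ and $z_{\theta c}$ with probability $\delta$. So the conditional mean is $c\varphi$. Otherwise $x_{t-1}\ne v_{\pm1}$, and the mean has modulus at most $\delta\le\varphi$. This proves (5.2).

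Summing over $t$ gives $J^*(R)\ge-6\eta=-\delta^2/384$. ∎

Next we consider an arbitrary kernel $Q$ with $r(Q)\le R$. For a row of type II, put $\Delta=(\bar\Psi-Q\Psi)/3$. There is a regular row $\tilde Q$ such that
$$
\tfrac12\|Q-\tilde Q\|_{TV}=\sum_z\big(\tilde Q(z)-Q(z)\big)^+\le\Delta.\tag{5.3}
$$
To see this, distinguish two cases.

- If $m\notin Z$, then $\Delta=\delta-Q(Z)+Q(p)$. Also $Q(Z)\le\delta$ and $Q(m)\ge1-\delta-Q(p)$. Take $\nu=Q(\cdot|Z)$, or any $\nu$ if $Q(Z)=0$.
- If $m=z_c$, then $\Delta=1-Q(Z)+Q(p)$. Take the row on $Z$ with $\tilde Q(z_{-c})=Q(z_{-c})\le\delta$.

Let $\beta_c$ be the mean of $\operatorname{sg}$ under the distribution $\nu$ chosen for the row $(o,\mathsf{set}_c)$. Define
$$
\beta(Q)=\tfrac12(\beta_1-\beta_{-1})\in[-1,1].
$$
If $Q(Z|o,\mathsf{set}_c)=0$ for some $c$, we use the freedom in $\nu$ to make $\beta(Q)=0$.

**Lemma 5.2.** *There are randomized strategies $g^0$, $g^{1}$ and $g^{-1}$ with the following properties for every $(Q,\mu)\in\Omega_R$.*

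(a) *The average cost of $g^0$ is at most $-\delta^2(1-|\beta(Q)|)/4$.*

(b) *If $\tau=\pm1$ and $\tau\beta(Q)\ge0$, the average cost of $g^\tau$ is at most $-\delta^2/8$.*

*Proof.* Each strategy plays $\mathsf{home}$ until it observes $o$, and then plays independent rounds. A round draws $c=\pm1$ uniformly. A *short* round plays $\mathsf{set}_c,\mathsf{bet}_{\tau c}$. A *long* round plays $\mathsf{set}_c,\mathsf{go},\mathsf{bet}_c$. After the bet, $\mathsf{home}$ is played until $o$ is observed. All rows used are of type II. Each bet or $\mathsf{home}$ leads to $o$ with probability at least $1-2\delta\ge1/2$, so a round has mean length at most $4$.

Let $\Sigma$ be the expected sum of $\Delta$ over a round. By (5.1), the expected cost of the round is its expected $f_0$-cost minus $3\Sigma$. Regular rows do not enter inner states, so (5.3) bounds the contribution of $\ell$ by $\Sigma$. Coupling $Q$ with $\tilde Q$ up to the bet changes the expected cost of the bet by at most $2\Sigma$. Hence the round costs at most what its $\mathsf{go}$ and its bet cost under $\tilde Q$.

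Under $\tilde Q$, a short round costs $-\tau\delta\beta$. For a long round, write $\delta\kappa_b$ for the mean of $\operatorname{sg}$ under $\tilde Q(\cdot|z_b,\mathsf{go})$, so that $|\kappa_b|\le1$. Then
$$
\mathbb E[c\operatorname{sg}(x_2)]\ge(1-\delta)(1-2\delta)+\delta^2\beta\,\frac{\kappa_1-\kappa_{-1}}2\ge\varphi+\delta^2(1-|\beta|).
$$
So a long round costs at most $-\delta^2(1-|\beta|)$.

Let $g^0$ use only long rounds. Let $g^\tau$ choose each kind with probability $1/2$. If $\tau\beta\ge0$, its expected cost per round is at most
$$
-\tfrac12\big(\delta|\beta|+\delta^2(1-|\beta|)\big)\le-\delta^2/2.
$$
The renewal reward theorem completes the proof. ∎

Call $Q$ *faithful* if, from every inner state $(b,s,i)$ and under every letter $a$, the next state is inner and its last two components have the law
$$
(1-2\delta)\sum_{s'}M_a(s,s')\langle s',0\rangle+\delta\langle s,1\rangle+\delta\langle s,-1\rangle .
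$$

**Lemma 5.3.** *For the members of any one class that lie in $\Omega_R$, at least one of the following holds.*

(i) *The numbers $\beta(Q)$ are all nonzero and have the same sign.*

(ii) *Every member either has $\beta(Q)=0$, or is faithful and has $r(Q)=R$.*

*Proof.* A *test* is a finite control sequence together with a score that depends on the ensuing observations. Its *gap* is the expected score from $z_1$ minus the expected score from $z_{-1}$. We construct a finite list of tests, with gaps $\gamma_1(Q),\gamma_2(Q),\dots$, such that for every $Q$ in the ball:

- the first nonzero gap, if there is one, is positive;
- if all gaps vanish, then $Q$ is faithful and $r(Q)=R$.

Consider a pair of rows of type I. Let $\mathcal D_j$ be the set of states that show the same symbol as $d_j$. The distributions $N_b$ give no mass to these two sets. Hence, in row $b$,
$$
Q(\mathcal D_b)\ge\delta\ge Q(\mathcal D_{-b}).
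$$
So $Q(\mathcal D_1)-Q(\mathcal D_{-1})$ is nonnegative in row $1$ and nonpositive in row $-1$. If it vanishes in row $b$, the whole distance $2\delta$ is used in removing mass $\delta$ from $d_b$ and adding it to $\mathcal D_{-b}$. The row then equals
$$
(1-2\delta)N_b+\delta\langle d_b\rangle+\delta\xi,\qquad\xi(\mathcal D_{-b})=1.\tag{5.4}
$$

*First group.* For each $\sigma$ and $i$, play $\mathsf{load}_{\sigma,i}$. Score $1$ for $o$, $-1$ for $p$, and $0$ otherwise. These gaps are nonnegative. If they all vanish, the $\mathsf{load}$ rows at $z_{\pm1}$ are balanced, and $r(Q)=R$.

*Second group.* Play $\mathsf{load}_{\sigma,i}$ followed by a letter or a $\mathsf{read}$, in all combinations. Score $j$ if the observations are $(i,j)$ with $j=\pm1$, and $0$ otherwise. Suppose that the earlier gaps vanish. The expected score from $z_b$ is then a positive combination of the numbers $Q(\mathcal D_1)-Q(\mathcal D_{-1})$ in the rows at $(b,\sigma,i)$ and $(b,\bot,i)$. So these gaps are nonnegative. If they all vanish, every row of type I has the form (5.4). In particular, $\mathsf{read}_\sigma$ produces $o$ from $(b,s,i)$ with probability $(1-2\delta)\mathbf 1\{s=\sigma\}$.

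*Third group.* For each $\sigma$, $i$, letter $a$ and $j=\pm1$, play $\mathsf{load}_{\sigma,i},a,\mathsf{read}_\sigma$. Score $j$ if the observations are $(i,j,o)$, and $0$ otherwise. List the tests with $\sigma=\bot$ first.

Suppose that the earlier gaps vanish. Let $q_b$ be the probability that the letter $a$ leaves the middle component of $(b,\sigma,i)$ unchanged, given that $j$ is observed. By (5.4), $q_j=1$. For $\sigma=\bot$, the gap is
$$
j(1-2\delta)^2\delta\,(q_1-q_{-1})=(1-2\delta)^2\delta\,(1-q_{-j})\ge0.
$$
Once these gaps vanish, the branch through $\bot$ contributes nothing to a test with $\sigma\ne\bot$. The gap of such a test is one quarter of the same expression. If all gaps vanish, every $q_b$ equals $1$, and $Q$ is faithful. This completes the list.

Now fix a class. The observation $o$ has positive probability after $\mathsf{home}$, and it identifies the state. So the kernels in the class are also indistinguishable when started at $o$. In particular, the probabilities $\eta\,Q(Z|o,\mathsf{set}_c)$ of observing $\sharp$ are constant on the class.

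If one of these two probabilities is zero, then $\beta=0$ throughout, and (ii) holds. Otherwise, play $\mathsf{set}_c$ at $o$, condition on $\sharp$, and run test $k$. The expected scores for $c=1$ and $c=-1$ differ by $\beta(Q)\gamma_k(Q)$. Each of these products is therefore constant on the class. If all of them vanish, (ii) holds. If not, the first nonzero product has the sign of $\beta(Q)$ for every member, and (i) holds. ∎

### 5.2. A Jump of the Value

**Proposition 5.4.** *Let the automaton be bad; for instance, let $F=\emptyset$. Then*
$$
J^*(R')\le-\delta^2/8\quad\text{for all }R'\in[0,R),\qquad J^*(R)\ge-\delta^2/384 .
$$
*Moreover, each single model in $\Omega_R$, if known to the controller, has optimal average cost at most $-\delta^2/8$.*

*Proof.* The lower bound is Lemma 5.1. For $R'<R$, Lemma 5.3 shows that on the part of any class in $\Omega_{R'}$, the function $\beta$ either has a constant sign or vanishes. Apply Lemma 5.2(b) and Remark 3.2. For a known model, choose $\tau$ with $\tau\beta(Q)\ge0$ and use Lemma 5.2(b) again. ∎

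### 5.3. Undecidability at a Fixed Radius

**Theorem 5.5.** *Fix a rational $R\in(0,1/2]$. No algorithm, given arbitrary rational data $(Q^o,O,f)$ with $0\le f\le1$, always returns a number within $10^{-5}R^2$ of $J^*(R)$.*

*Proof.* We first show that a good automaton gives $J^*(R)\le-\delta^2/192$. Let $\mathbf w$ be a word accepted with probability at least $3/4$, and put $L=|\mathbf w|+2$.

Define a strategy $g^{\mathbf w}$ as follows. It repeats $\mathsf{set}_1,\mathsf{go},\mathsf{load}_{\bot,0}$ until it observes the symbol of an inner state. Each attempt succeeds with probability at least $(1-2\delta)^2(1-3\delta)>0$. It then cycles through the word
$$
\mathsf{start}\ \ \mathbf w\ \ \mathsf{stop}\ \ \mathsf{wait}^{8L},
$$
repeating each letter until $0$ is observed.

Under a faithful kernel, the process then stays in the inner states and pays $f=\ell$. Every letter lasts a geometric time whose law does not depend on the state. The expected cost per step is at most $-1/2$ during the $8L$ waits, and at most $1$ during the other $L$ letters. So the average cost of $g^{\mathbf w}$ is at most $(L-4L)/(9L)=-1/3$. Under any other kernel it is at most $8$.

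Consider the class that carries $\pi^*$. In case (i) of Lemma 5.3, one of the strategies $g^{\pm1}$ has average cost at most $-\delta^2/8$ on all its members in $\Omega_R$.

In case (ii), play $g^{\mathbf w}$ with probability $\zeta=\delta^2/64$, and $g^0$ otherwise. By Lemma 5.2(a), a faithful member has average cost at most $-\zeta/3=-\delta^2/192$. A member with $\beta=0$ has average cost at most
$$
8\zeta-(1-\zeta)\delta^2/4\le-\delta^2/9.
$$
In both cases, Remark 3.2 gives $J^*(R)\le-\delta^2/192$.

By Lemma 5.1, good and bad automata are thus separated by a fixed interval of length $\delta^2/384$. Replacing $f$ by $(f+8)/16$ puts the cost in $[0,1]$ and makes this length $R^2/24576$. That exceeds $2\cdot10^{-5}R^2$, so the proposed algorithm would distinguish good automata from bad ones. ∎

**Remark 5.6.** At $R=0$, undecidability of (1.1) follows as in [16]. Use the enlarged automaton itself, with a single observation and with cost $-1$ at $\top$ and $1$ elsewhere. A good automaton gives value at most $-1/3$, and a bad one gives value at least $1/2$.

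## 6. Conclusions

We have studied finite partially observed average cost problems in which the initial distribution is unknown and a stationary kernel ranges over a total variation ball. The minimax value is determined by a prior on indistinguishable models. It can be computed to any accuracy outside a finite, computable set of radii, with no ergodicity assumption on the nominal model. With observed costs, the algorithm works at every positive radius. With unobserved costs, the exceptional radii can be as hard as radius zero.

Three questions remain open here. We have no running time bound for Algorithm 4.4 with unobserved costs. For such costs, we have not treated a known initial distribution. Finally, the construction of Section 5 does not cover radii in $(1/2,2)$.
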